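\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\te}{\tilde\eta}
\newcommand{\ve}{\varepsilon}

\title{A Short Lyapunov Proof of Semi-global Output Feedback Stabilization for a Class of Non-Minimum Phase Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Boker and Khalil on semi-global stabilization by an extended high-gain observer combined with an extended Kalman filter. As in their work, the system is affine in its internal state, the state feedback loop is input-to-state stable with respect to errors in that state, and the Riccati solution is assumed to have uniform positive upper and lower bounds. One Lyapunov inequality, which remains valid during peaking, gives asymptotic stability and the region of attraction at once. The same computation gives exponential stability when the state feedback provides it. If the control does not enter the filter's measurement map, we prove the theorem exactly as stated. If it does, one saturation level must also allow for the estimation error. We prove the theorem with this correction and show by an example that it is false without it.
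\end{abstract}

\section{Introduction}

Several methods are available for output feedback stabilization of nonlinear systems with unstable zero dynamics. Paper \cite{isidori} reduces the semi-global problem to the stabilization of an auxiliary system. Paper \cite{nazrulla} obtains a robust design of this type with an extended high-gain observer. Paper \cite{bk13} uses such an observer to supply a virtual measurement to an extended Kalman filter, which estimates the internal state. Boker and Khalil \cite{bk} close the loop around this pair of observers. Their main theorem asserts semi-global stabilization for systems that are affine in the internal state, under an input-to-state stability (ISS) condition on the state feedback and uniform bounds on the Riccati solution.

The proof in \cite{bk} follows the pattern of the separation principle in \cite{atassi} and has four stages. It constructs a positively invariant set by three boundary computations. It shows that the trajectories reach this set at the end of the peaking period. It then proves asymptotic stability with a converse Lyapunov theorem and a composite function. Finally, it proves exponential stability with another converse theorem, another composite function, and a $3\times3$ matrix test. We know of no simpler proof in the literature.

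In this paper, we replace these stages by one computation, the differentiation of
\[
U=r\,(V_1/c_1)^m+v+\sqrt\ve\,\ln(1+w).
\]
Here $V_1$ is the ISS Lyapunov function that already appears in the statement of the theorem, $v$ and $w$ are norms of the errors of the two observers, and $\ve$ is the high-gain parameter. All admissible initial states lie in a sublevel set on which $U$ decreases from $t=0$ on, so no entry time has to be estimated. Exponential stability follows by exchanging the first term for a norm. We use none of the estimates of \cite{bk}.

The ingredients of $U$ have precedents. The logarithm of a high-gain observer error was used by Teel and Praly \cite{tp} to prove boundedness, with local convergence treated by a separate small-gain argument. Raising $V_1$ to a power is a change of supply function in the sense of Sontag and Teel \cite{st}. Norms of the observer errors, rather than their squares, appear in the third stage of \cite{bk}. What we add is a combination that covers the peaking period and the approach to the origin together.

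The statement in \cite{bk} needs one correction. The saturation level for the virtual measurement is computed there as if the estimate of the internal state were exact. This makes no difference when the measurement map is independent of the control, as it is for systems in normal form. Otherwise the closed loop can have a second equilibrium for every $\ve$. We therefore choose the level so that it covers the estimation error, a property that the proof in \cite{bk} also relies on.

Section \ref{s:pre} describes the setting of \cite{bk}. Section \ref{s:main} proves the stability theorem and deduces the trajectory recovery theorem of \cite{bk} from the same inequality. Section \ref{s:ex} gives the counterexample, and Section \ref{s:con} concludes.

\section{Preliminaries}\label{s:pre}

\subsection{Problem Formulation}

The plant is
\begin{equation}\label{plant}
\dot\eta=A_1(\xi,u)\eta+\phi_0(\xi,u),\qquad
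\dot\xi=A\xi+B[C_1(\xi,u)\eta+a(\xi,u)],\qquad y=C\xi,
\end{equation}
with $\eta\in\mathbb R^{n-\rho}$, $\xi\in\mathbb R^\rho$, and scalar $u$ and $y$. The triple $(A,B,C)$ is a chain of $\rho$ integrators. We write $\vartheta=(\eta,\xi)$ and abbreviate \eqref{plant} as $\dot\vartheta=f(\vartheta,u)$. Only $y$ is available for feedback.

\begin{assumption}\label{a1}
The maps $A_1$, $\phi_0$, $C_1$, $a$ have locally Lipschitz first derivatives, and $\phi_0$ and $a$ vanish at $(0,0)$.
\end{assumption}

\subsection{State Feedback}

Let $\gamma(\eta,\xi)$ be a state feedback. When it is evaluated at an estimate $\hat\eta=\eta-\te$, the vector field and the virtual measurement $C_1\eta$ become
\[
F(\vartheta,\te)=f(\vartheta,\gamma(\eta-\te,\xi)),\qquad
h(\vartheta,\te)=C_1(\xi,\gamma(\eta-\te,\xi))\,\eta .
\]

\begin{assumption}\label{a2}
The map $\gamma$ has locally Lipschitz first derivatives, $\gamma(0,0)=0$, and $\dot\vartheta=F(\vartheta,\te)$ is ISS with input $\te$.
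\end{assumption}

By \cite{sw}, ISS is equivalent to the existence of a smooth function $V_1$, class $\mathcal K_\infty$ functions $\alpha_1,\alpha_2$, and class $\mathcal K$ functions $\alpha_3,\alpha_4$ such that $\alpha_1(\|\vartheta\|)\le V_1(\vartheta)\le\alpha_2(\|\vartheta\|)$ and
\begin{equation}\label{iss}
\frac{\partial V_1}{\partial\vartheta}F(\vartheta,\te)\le-\alpha_3(\|\vartheta\|)
\quad\text{whenever}\quad \|\vartheta\|\ge\alpha_4(\|\te\|).
\end{equation}
We fix any such functions.

\subsection{Extended Kalman Filter}

Fix a symmetric matrix $P_0>0$ and measurable weights $Q(t)=Q(t)^T$ and $R(t)$ with $0<q_1I\le Q(t)\le q_2I$ and $0<r_1\le R(t)\le r_2$. A Kalman filter for $\eta$ with exact access to $\xi$ and $h$ would lead to the \emph{reduced system}
\begin{equation}\label{reduced}
\begin{aligned}
\dot\vartheta_r&=F(\vartheta_r,\te_r),\qquad
\dot{\te}_r=(A_1-P_rC_1^TR^{-1}C_1)\te_r,\\
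\dot P_r&=A_1P_r+P_rA_1^T+Q-P_rC_1^TR^{-1}C_1P_r,\qquad P_r(0)=P_0,
\end{aligned}
\end{equation}
where $A_1$ and $C_1$ are evaluated at $(\xi_r,\gamma(\eta_r-\te_r,\xi_r))$. The next assumption is needed only for Theorem \ref{t2}.

\begin{assumption}\label{a3}
There are constants $p_1,p_2>0$ such that $p_1I\le P_r^{-1}(t)\le p_2I$ along the solutions of \eqref{reduced}.
\end{assumption}

\subsection{Saturation}

The high-gain estimates are saturated to protect the plant from peaking \cite{ek}. Choose $c_1,r_0>0$, put $\Omega_1=\{V_1\le c_1\}$, and choose levels $M_\xi$, $M_\sigma$, subject to
\begin{equation}\label{levels}
c_1>\alpha_2(\alpha_4(r_0)),\qquad
M_\xi>\max_{\Omega_1}\|\xi\|,\qquad
M_\sigma>\max_{\vartheta\in\Omega_1,\ \|\te\|\le r_0}|h(\vartheta,\te)|.
\end{equation}
Let $\psi$ be a bounded smooth map with $\psi(\xi)=\xi$ for $\|\xi\|\le M_\xi$.

\begin{remark}\label{r:level}
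In \cite{bk}, the last condition reads $M_\sigma>\max_{\Omega_1}|h(\vartheta,0)|$. If $C_1$ does not depend on $u$, then $h$ does not depend on $\te$ and the two conditions are identical. Section \ref{s:ex} shows that the condition of \cite{bk} is insufficient in general.
\end{remark}

\section{Main Result}\label{s:main}

\subsection{Output Feedback}

Let $\phi_1(\vartheta)=\frac{\partial h}{\partial\vartheta}(\vartheta,0)F(\vartheta,0)$, the derivative of $C_1\eta$ under state feedback. The controller of \cite{bk} is
\begin{equation}\label{controller}
\begin{aligned}
u&=\gamma(\hat\eta,\psi(\hat\xi)),\\
\dot{\hat\eta}&=\hat A_1\hat\eta+\hat\phi_0+L(\bar\sigma-\hat C_1\hat\eta),
&L&=P\hat C_1^TR^{-1},\\
\dot{\hat\xi}&=A\hat\xi+B(\hat\sigma+\hat a)+H(y-C\hat\xi),
&H&=[\beta_1/\ve,\dots,\beta_\rho/\ve^\rho]^T,\\
\dot{\hat\sigma}&=\hat\phi_1+(\beta_{\rho+1}/\ve^{\rho+1})(y-C\hat\xi),
&\bar\sigma&=M_\sigma\operatorname{sat}(\hat\sigma/M_\sigma),\\
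\dot P&=\hat A_1P+P\hat A_1^T+Q-P\hat C_1^TR^{-1}\hat C_1P,
&P(0)&=P_0 .
\end{aligned}
\end{equation}
Here $\hat A_1,\hat\phi_0,\hat C_1,\hat a$ are the values of $A_1,\phi_0,C_1,a$ at $(\psi(\hat\xi),u)$, and $\hat\phi_1=\phi_1(\hat\eta,\psi(\hat\xi))$. The function $\operatorname{sat}$ is the projection onto $[-1,1]$, and the polynomial $x^{\rho+1}+\beta_1x^\rho+\dots+\beta_{\rho+1}$ is Hurwitz.

\begin{assumption}\label{a4}
There are constants $p_3,p_4>0$, independent of $\ve$, such that $p_3I\le P^{-1}(t)\le p_4I$ along the solutions of \eqref{plant}, \eqref{controller}.
\end{assumption}

Assumptions \ref{a3} and \ref{a4} are required only for the solutions that the theorems concern, on their intervals of existence.

Put $\te=\eta-\hat\eta$ and $\sigma=h(\vartheta,\te)$, and define $\chi\in\mathbb R^{\rho+1}$ by
\[
\chi_i=(\xi_i-\hat\xi_i)/\ve^{\rho+1-i}\quad(1\le i\le\rho),\qquad \chi_{\rho+1}=\sigma-\hat\sigma .
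\]
Subtracting \eqref{controller} from \eqref{plant} gives the closed loop in the coordinates $z=(\vartheta,\te,\chi)$:
\begin{equation}\label{loop}
\dot\vartheta=f(\vartheta,u),\qquad
\dot{\te}=(\hat A_1-L\hat C_1)\te+\Delta_0,\qquad
\dot\chi=\frac1\ve\Lambda\chi+e_{\rho+1}\Delta_1+\frac1\ve e_\rho\Delta_2 .
\end{equation}
The $e_i$ are the standard basis vectors, $\Lambda$ is the Hurwitz companion matrix with first column $-[\beta_1,\dots,\beta_{\rho+1}]^T$ and ones on the superdiagonal, and
\begin{align*}
\Delta_0&=[A_1(\xi,u)-\hat A_1]\eta+\phi_0(\xi,u)-\hat\phi_0-L(\bar\sigma-\hat C_1\eta),\\
\Delta_1&=\frac{\partial h}{\partial\vartheta}\dot\vartheta+\frac{\partial h}{\partial\te}\dot{\te}-\hat\phi_1,\qquad
\Delta_2=C_1(\xi,u)\eta-\sigma+a(\xi,u)-\hat a .
\end{align*}
As in \cite{bk}, stability refers to the equilibrium $z=0$.

\subsection{Stability Recovery}

We take $\vartheta(0)\in\mathcal L$, $\te(0)\in\mathcal M$ and $(\hat\xi(0),\hat\sigma(0))\in\mathcal N$. Here $\mathcal L$ is any compact subset of the interior of $\Omega_1$, $\mathcal N\subset\mathbb R^{\rho+1}$ is any compact set, and $\mathcal M=\{\|\te\|\le k_4\}$ with $k_4=r_0\sqrt{p_3/p_4}$. The first inequality in \eqref{levels} is thus exactly the constraint $c_1>\alpha_2(\alpha_4(k_4\sqrt{p_4/p_3}))$ of \cite{bk}. The following is Theorem 1 of \cite{bk}, with $M_\sigma$ as in \eqref{levels}.

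\begin{theorem}\label{t1}
Let Assumptions \ref{a1}, \ref{a2}, \ref{a4} and condition \eqref{levels} hold. There is $\ve_1^*>0$ such that, for each $\ve\in(0,\ve_1^*)$, the equilibrium $z=0$ of \eqref{loop} is asymptotically stable and attracts every solution that starts in $\mathcal L\times\mathcal M\times\mathcal N$. It is exponentially stable if the origin of $\dot\vartheta=F(\vartheta,0)$ is exponentially stable.
\end{theorem}

\subsection{Proof of Theorem 1}

By continuity, \eqref{levels} still holds with some $r>r_0$ in place of $r_0$. Let $S>0$ solve $S\Lambda+\Lambda^TS=-I$, and put
\[
V=r\Big(\frac{V_1}{c_1}\Big)^m,\qquad
v=\sqrt{\te^TP^{-1}\te/p_3},\qquad
w=\sqrt{\chi^TS\chi},\qquad s=\frac{w}{1+w},
\]
\[
U=V+v+\sqrt\ve\,\ln(1+w),
\]
where the positive integer $m$ is chosen below. Since $\|\te\|\le v\le\sqrt{p_4/p_3}\,\|\te\|$, the inequality $U\le r$ implies
\begin{equation}\label{region}
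\vartheta\in\Omega_1,\qquad\|\te\|\le r .
\end{equation}
We estimate $\dot U$ under \eqref{region}, for $\ve\le1$ and \emph{arbitrary} $\chi$. The constants in $O(\cdot)$ do not depend on $\ve$, $t$ or the solution. Norms such as $v$ and $w$ are locally Lipschitz in $t$, and differential inequalities are meant almost everywhere. Zeros of a norm cause no exception, because its derivative vanishes there whenever it exists.

\medskip\noindent\emph{The perturbations.}
Let $d=(d_1,d_2)=(\psi(\hat\xi)-\xi,\ \bar\sigma-\sigma)$. The two saturations are bounded and locally Lipschitz, and by \eqref{levels} they leave $\xi$ and $\sigma$ unchanged. Hence $d$ is bounded, $d_1=O(\|\hat\xi-\xi\|)=O(\ve w)$, and $d_2=O(w)$. In particular, $d=O(\min\{1,w\})=O(s)$.

Substitute $\hat\eta=\eta-\te$, $\psi(\hat\xi)=\xi+d_1$ and $\bar\sigma=\sigma+d_2$. Then $f(\vartheta,u)$ and the $\Delta_i$ become functions of the bounded variables $(\vartheta,\te,P,d)$ that do not contain $\ve$ and are locally Lipschitz, uniformly in $t$. At $d_1=0$ we have $f(\vartheta,u)=F(\vartheta,\te)$ and $\Delta_2=0$. At $d=0$ we have $\Delta_0=0$. At $(d,\te)=0$ we have $\dot{\te}=0$, so $\Delta_1=0$ by the definition of $\phi_1$. Therefore
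\begin{equation}\label{pert}
\dot\vartheta=F(\vartheta,\te)+O(s),\qquad
\Delta_0=O(s),\qquad \Delta_1=O(v+s),\qquad \Delta_2=O(\ve w).
\end{equation}

\medskip\noindent\emph{The observer terms.}
From \eqref{loop}, \eqref{pert} and the Riccati equation,
\begin{align}
\frac{d}{dt}(\te^TP^{-1}\te)&=-\te^T(P^{-1}QP^{-1}+\hat C_1^TR^{-1}\hat C_1)\te+2\te^TP^{-1}\Delta_0,\label{kalman}\\
\frac{d}{dt}(\chi^TS\chi)&=-\|\chi\|^2/\ve+O(w(v+w)).\nonumber
\end{align}
Note that $P^{-1}QP^{-1}\ge q_1p_3P^{-1}$, and let $\lambda=\frac16\min\{q_1p_3,1/\|S\|\}$. Dividing the first identity by $2p_3v$ and the second by $2w(1+w)$ gives
\begin{equation}\label{obs}
\dot v\le-3\lambda v+O(s),\qquad
\frac{d}{dt}\ln(1+w)\le-\frac{3\lambda}{\ve}s+O(v+s).
\end{equation}

\medskip\noindent\emph{The plant term.}
By \eqref{iss}, $V_1$ has no nonzero critical point, so $V_1<c_1$ in the interior of $\Omega_1$. Choose $c<c_1$ with $c\ge\alpha_2(\alpha_4(r))$ and $c\ge\max_{\mathcal L}V_1$. Where $V_1\ge c$, we have $\|\vartheta\|\ge\alpha_4(r)$ and \eqref{iss} applies. Where $V_1\le c$, we apply \eqref{iss} to $F(\vartheta,0)$ and use Lipschitz continuity to get $\frac{\partial V_1}{\partial\vartheta}F(\vartheta,\te)\le-\alpha_3(\|\vartheta\|)+kv$, with $k$ independent of $m$.

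As $m\to\infty$, both $V$ and $\omega=dV/dV_1=(rm/c_1)(V_1/c_1)^{m-1}$ tend to zero uniformly on $\{V_1\le c\}$. Fix $m$ so that $V\le(r-r_0)/2$ and $k\omega\le\lambda$ on that set. Then, in both cases,
\begin{equation}\label{plantterm}
\dot V\le-W(\vartheta)+\lambda v+O(s),
\end{equation}
where $W=\omega\,\alpha_3(\|\vartheta\|)$ is continuous and positive definite.

\medskip\noindent\emph{The sum.}
By \eqref{obs} and \eqref{plantterm}, $\dot U\le-W-(2\lambda-O(\sqrt\ve))(v+s/\sqrt\ve)$. Thus, for small $\ve$,
\begin{equation}\label{key}
\dot U\le-W(\vartheta)-\lambda\big(v+s/\sqrt\ve\big)\qquad\text{whenever }U\le r .
\end{equation}
For initial states in $\mathcal L\times\mathcal M\times\mathcal N$ we have $v(0)\le r_0$ and $w(0)=O(\ve^{-\rho})$. Hence, for small $\ve$,
\[
U(0)\le\frac{r-r_0}{2}+r_0+\sqrt\ve\,\ln\big(1+O(\ve^{-\rho})\big)<r .
\]
By \eqref{key}, $U$ is nonincreasing along every solution with $U(0)<r$. For fixed $\ve$, $U$ lies between two continuous, positive definite, radially unbounded functions of $z$ alone. So these solutions are bounded and exist for all $t\ge0$, and the origin is stable. If $U\ge\ell>0$, then one of $V,v,w$ is at least $\ell/3$, and \eqref{key} bounds $\dot U$ by a negative constant that depends only on $\ell$. Thus $U\to0$, uniformly in $\ve$ and in the initial state. This proves the first assertion.

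\medskip\noindent\emph{Exponential stability.}
An exponentially stable equilibrium of a $C^1$ vector field has a Hurwitz Jacobian \cite[Cor.~4.3]{khalil}. Let $J$ be this Jacobian for $F(\cdot,0)$, let $S_1>0$ solve $S_1J+J^TS_1=-I$, and replace $V$ by $\theta\sqrt{\vartheta^TS_1\vartheta}$. By \eqref{pert}, $\dot\vartheta=J\vartheta+O(\|\vartheta\|^2+v+s)$. So, for a small fixed $\theta>0$, \eqref{plantterm} holds near the origin with $W$ a positive multiple of $\|\vartheta\|$. Adding \eqref{obs} gives \eqref{key} near the origin, for small $\ve$. There, for fixed $\ve$, both $U$ and $W+\lambda(v+s/\sqrt\ve)$ lie between positive multiples of $\|z\|$. Hence $U$ and $\|z\|$ decay exponentially. \hfill$\Box$

\subsection{Trajectory Recovery}

Inequality \eqref{key} also yields Theorem 2 of \cite{bk}, again without isolating the peaking period.

\begin{theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a4} and condition \eqref{levels} hold. For each $\mu>0$ there is $\ve_2^*>0$ such that, for $0<\ve\le\ve_2^*$, every solution starting in $\mathcal L\times\mathcal M\times\mathcal N$ satisfies
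\[
\|\vartheta(t)-\vartheta_r(t)\|\le\mu,\qquad\|\te(t)-\te_r(t)\|\le\mu\qquad(t\ge0),
\]
where $(\vartheta_r,\te_r)$ solves \eqref{reduced} from $(\vartheta(0),\te(0))$.
\end{theorem}

\subsection{Proof of Theorem 2}

Identity \eqref{kalman} holds for \eqref{reduced} with $\Delta_0=0$, so $\te_r$ decays exponentially by Assumption \ref{a3}. By ISS, $\vartheta_r$ is bounded and tends to zero, uniformly over $\mathcal L\times\mathcal M$. Since $U\to0$ uniformly, there is a time $T$, independent of $\ve$ and of the initial state, after which $(\vartheta,\te)$ and $(\vartheta_r,\te_r)$ both have norm at most $\mu/2$.

The substitution that led to \eqref{pert} shows that $\zeta=(\vartheta,\te,P)$ obeys an equation $\dot\zeta=G(t,\zeta,d)$, where $G$ does not contain $\ve$ and is locally Lipschitz in $(\zeta,d)$, uniformly in $t$. The reduced system is $\dot\zeta_r=G(t,\zeta_r,0)$. Both solutions are bounded independently of $\ve$, and $d=O(s)$. Integrating \eqref{key} gives $\int_0^\infty s\,dt\le r\sqrt\ve/\lambda$. Gronwall's inequality now gives $\zeta-\zeta_r=O(\sqrt\ve)$ on $[0,T]$, which has norm at most $\mu$ for small $\ve$. \hfill$\Box$

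\section{Example}\label{s:ex}

We show that Theorem \ref{t1} fails if $M_\sigma$ is only required to satisfy the condition of \cite{bk} quoted in Remark \ref{r:level}. Let $g(u)=4/(1+u^2)$ and consider
\[
\dot\eta=-\eta+g(u)(\eta-u),\qquad \dot\xi=-\xi+g(u)(\eta-u),\qquad y=\xi .
\]
This is \eqref{plant} with $\rho=1$, $A_1=g-1$, $\phi_0=-gu$, $C_1=g$ and $a=-\xi-gu$. Take $\gamma(\eta,\xi)=\eta$, so that $F=-\vartheta+g(\eta-\te)\,\te\,[1,1]^T$. Since $0<g\le4$, Assumptions \ref{a1} and \ref{a2} hold, with $V_1=\|\vartheta\|^2$, $\alpha_1(x)=\alpha_2(x)=\alpha_3(x)=x^2$ and $\alpha_4(x)=12x$.

With $Q=2$ and $R=P_0=1$, both Riccati equations take the form
\[
\dot P=3-2P-(g(u)P-1)^2 .
\]
For every $u$, the right-hand side is positive at $P=1/2$ and negative at $P=2$. So Assumptions \ref{a3} and \ref{a4} hold along all solutions, with $p_1=p_3=1/2$ and $p_2=p_4=2$.

Take $r_0=2$, so that $k_4=1$, together with $c_1=600$ and $M_\xi=25$. The first two inequalities in \eqref{levels} hold. Since $|h(\vartheta,0)|=|g(\eta)\eta|\le2$ everywhere, the level $M_\sigma=5/2$ is admissible in \cite{bk}. Now consider the point
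\[
\eta=\xi=\hat\xi=2,\qquad\hat\eta=1,\qquad\hat\sigma=4,\qquad P=1 .
\]
There $u=1$, $g(u)=L=2$, $\bar\sigma=5/2$ and $y=\hat\xi$. Also $\hat\phi_1=0$, because $\phi_1=-4\eta(1-\eta^2)/(1+\eta^2)^2$. Hence
\begin{gather*}
\dot\eta=\dot\xi=-2+2=0,\qquad
\dot{\hat\eta}=1-2+2\big(\tfrac52-2\big)=0,\\
\dot{\hat\xi}=4-4=0,\qquad \dot{\hat\sigma}=0,\qquad \dot P=3-2-1=0 .
\end{gather*}
The point is a nonzero equilibrium for every $\ve>0$. It lies in $\mathcal L\times\mathcal M\times\mathcal N$ when $\mathcal L=\{\|\vartheta\|\le3\}$ and $(2,4)\in\mathcal N$, so that set is not contained in the region of attraction. The high-gain observer reconstructs $\sigma=4$ exactly, but the filter receives only $5/2$. Condition \eqref{levels} excludes this.

\section{Conclusions}\label{s:con}

Under the ISS and Riccati assumptions of \cite{bk}, and with the saturation levels \eqref{levels}, stability, the region of attraction and trajectory recovery all follow from inequality \eqref{key}. The saturations limit the effect of the high-gain error to a multiple of $w/(1+w)$. The logarithm dissipates exactly this quantity, while its weighted initial value tends to zero with $\ve$. The bounds on the Riccati solution remain a hypothesis, as they are in \cite{bk}.

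\begin{thebibliography}{10}

\bibitem{isidori}
A. Isidori, ``A tool for semi-global stabilization of uncertain non-minimum-phase nonlinear systems via output feedback,'' \emph{IEEE Trans. Automat. Control}, vol. 45, no. 10, pp. 1817--1827, 2000.

\bibitem{nazrulla}
S. Nazrulla and H. K. Khalil, ``Robust stabilization of non-minimum phase nonlinear systems using extended high-gain observers,'' \emph{IEEE Trans. Automat. Control}, vol. 56, no. 4, pp. 802--813, 2011.

\bibitem{bk13}
A. M. Boker and H. K. Khalil, ``Nonlinear observers comprising high-gain observers and extended Kalman filters,'' \emph{Automatica}, vol. 49, no. 12, pp. 3583--3590, 2013.

\bibitem{bk}
A. M. Boker and H. K. Khalil, ``Semi-global output feedback stabilization of non-minimum phase nonlinear systems,'' arXiv:1607.07402, 2016; also in \emph{IEEE Trans. Automat. Control}, doi:10.1109/TAC.2016.2615080. Our comments refer to the arXiv version.

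\bibitem{atassi}
A. N. Atassi and H. K. Khalil, ``A separation principle for the stabilization of a class of nonlinear systems,'' \emph{IEEE Trans. Automat. Control}, vol. 44, no. 9, pp. 1672--1687, 1999.

\bibitem{tp}
A. Teel and L. Praly, ``Tools for semiglobal stabilization by partial state and output feedback,'' \emph{SIAM J. Control Optim.}, vol. 33, no. 5, pp. 1443--1488, 1995.

\bibitem{st}
E. D. Sontag and A. Teel, ``Changing supply functions in input/state stable systems,'' \emph{IEEE Trans. Automat. Control}, vol. 40, no. 8, pp. 1476--1478, 1995.

\bibitem{sw}
E. D. Sontag and Y. Wang, ``On characterizations of the input-to-state stability property,'' \emph{Systems Control Lett.}, vol. 24, no. 5, pp. 351--359, 1995.

\bibitem{ek}
F. Esfandiari and H. K. Khalil, ``Output feedback stabilization of fully linearizable systems,'' \emph{Int. J. Control}, vol. 56, no. 5, pp. 1007--1037, 1992.

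\bibitem{khalil}
H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.

\end{thebibliography}

\end{document}
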